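# How Variable Must the Regret Be? Sharp Variance Bounds for Bandit $\mathcal H_\infty$-Norm Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Müller, Valenzuela, Proutiere and Rojas cast the search for the largest gain of a linear system as a bandit problem, and observed in simulations that spreading the input power makes the regret less variable. We determine how small the variance of the regret can be as the number $T$ of experiments grows, on a fixed frequency grid with distinct nonzero gains. Let $\gamma$ be the squared ratio of the two largest gains, and consider any strategy with asymptotically optimal mean regret. If $\gamma<2$, its variance is at least $T^{2-\gamma-o(1)}$. If $\gamma>2$, its variance is at least $(v-o(1))\log T$ on average over any open set of systems, with an explicit $v$. With known noise levels, Thompson Sampling and its weighted version both attain these bounds. The average cannot be dropped: some asymptotically optimal strategy has vanishing variance for almost every system with $\gamma>2$. When the noise levels are unknown and only excited frequencies are observed, optimal single-frequency strategies have variance at least $T^{1-o(1)}$, while a spreading strategy still attains the two bounds.

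## I. INTRODUCTION

Robust control design requires the $\mathcal H_\infty$ norm of the modelling error, which usually has to be found from noisy experiments. In [1], these experiments are designed by a multi-armed bandit algorithm whose arms are frequencies. One input can excite many frequencies at once, and the Weighted Thompson Sampling (WTS) algorithm of [1] uses this freedom.

The mean regret of this problem is well understood [1], [2], [3]. With known noise levels, spreading the power does not improve its leading term. However, the simulations in [1, Section V] indicate another advantage: the regret of WTS fluctuates less than that of ordinary Thompson Sampling (TS). This matters because a series of experiments on a plant is normally run only once. It is therefore natural to ask how far the fluctuations can be reduced without increasing the mean.

The main contribution of this paper is a sharp asymptotic answer. If the optimal mean regret is written as $\sum_k\kappa_k\log T$, with one term per suboptimal frequency, then every strategy attaining it has a locally averaged variance of at least $(2\sum_k\kappa_k^2-o(1))\log T$. TS and WTS both attain this constant when the peak is more than 3 dB above the second-largest gain. For smaller margins the variance must grow polynomially, and both algorithms attain the best exponent. Power spreading thus gains nothing at this order when the noise levels are known. When they are unknown, it can reduce the variance from almost linear to logarithmic.

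Polynomial regret tails were studied in [4]. The closest work is that of Fan and Glynn. In [5] they bound the tail exponent of optimal algorithms for exponential families, and find exponent one for real Gaussian rewards; see [6] for more general rewards. Theorems 1 and 5(a) below adapt their change of measure. In [7] they prove central limit theorems for the regret of TS and UCB, whose limiting variance is the real-valued analogue of our constant. Those theorems concern two particular algorithms and convergence in distribution, which does not control the actual variance. To our knowledge, neither a sharp logarithmic lower bound on the variance of all optimal strategies nor a matching second-moment analysis was known.

The proofs draw on several known ideas. The lower bound combines the sequential Cramér–Rao inequality [8] with an integration by parts in the manner of van Trees [9]. The upper bound uses the comparison between arms of Agrawal and Goyal [10]. The rounding in Section V is inspired by replicable algorithms [11], [12].

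Section II states the problem and Section III gives the lower bounds. Section IV shows that TS and WTS attain them, Section V contains two examples, and Section VI concludes. All proofs are in the Appendix.

### A. Notation

We write $X\sim\mathcal{CN}(m,w)$ when $X$ is circular complex Gaussian with mean $m$ and $\mathbb E|X-m|^2=w$. We set $x_+:=\max\{x,0\}$, $\|X\|_s:=(\mathbb E|X|^s)^{1/s}$ and, throughout, $L:=\log T$. The letters $c$ and $C$ denote positive constants that do not depend on $T$ and may change from line to line. Integrals over systems refer to Lebesgue measure on $\mathbb C^K$.

## II. PROBLEM STATEMENT

### A. Problem set-up

Let $\mu_k:=G(e^{j\omega_k})$, $k=1,\dots,K$, be the unknown frequency response on a fixed grid, with $K\ge2$. In experiment $t=1,\dots,T$, a strategy selects a power profile $p^t\in[0,1]^K$ with $\sum_kp_k^t=1$. For each $k$ with $p_k^t>0$, it observes

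$$X_k^t\sim\mathcal{CN}(\mu_k,\sigma_k^2/p_k^t),\tag{1}$$

independently across frequencies, given $p^t$ and the past. The model of [1] has equal noise levels $\sigma_k$; unequal levels appear in [2], [3]. They are known except in Section V-B.

Let $\mathcal F_t$ be generated by the profiles and observations of the first $t$ experiments. The set $\Pi$ contains all adaptive strategies, which may be randomized and may depend on $T$. The subset $\Pi_{\rm SF}$ contains those that excite a single frequency per experiment.

We work on the set $\Omega\subset\mathbb C^K$ of systems whose gains $r_k:=|\mu_k|$ are nonzero and distinct. It is open and has full measure. Frequencies are labelled so that $r_1>r_2>\dots>r_K$, and we define

$$\delta_k:=r_1-r_k,\qquad \Delta_k:=r_1^2-r_k^2,\qquad \gamma:=r_1^2/r_2^2 .$$

The value $\gamma=2$ corresponds to a margin of about 3 dB.

### B. Objective

With $N_k(t):=\sum_{\ell\le t}p_k^\ell$, the regret of one run is

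$$R_T:=\sum_{k\ge2}\Delta_kN_k(T).$$

Its mean is the criterion minimized in [1]. If $\mathbb ER_T\le T^{o(1)}$ for every system in $\Omega$, the Lai–Robbins argument [13] gives

$$\liminf_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\ge\frac{\sigma_k^2}{\delta_k^2},\qquad k\ge2.\tag{2}$$

This is the tight form [2], [3] of [1, Theorem 1]. It follows from the proof in [1] by letting the confusing value of $\mu_k$ approach $r_1\mu_k/r_k$ instead of $\mu_1$. Define

$$\kappa_k:=\frac{\sigma_k^2\Delta_k}{\delta_k^2},\qquad \kappa(\mu):=\sum_{k\ge2}\kappa_k,\qquad v(\mu):=2\sum_{k\ge2}\kappa_k^2 .$$

A strategy is *asymptotically optimal* if $\mathbb ER_T/\log T\to\kappa(\mu)$ for all $\mu\in\Omega$. More generally, it has *level* $\beta\ge1$ if

$$\frac{\mathbb EN_k(T)}{\log T}\to\frac{\beta\sigma_k^2}{\delta_k^2}\qquad\text{for all }\mu\in\Omega,\ k\ge2 .$$

By (2), the asymptotically optimal strategies are exactly those of level 1. Our objective is to find the smallest $\operatorname{Var}R_T$ compatible with a given level.

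## III. LOWER BOUNDS ON THE VARIANCE

### A. Missing the Peak

The first source of variance is a rare event. Noise may make the peak look like a zero of the system for so long that the strategy abandons it.

**Theorem 1** *For every $\pi\in\Pi$ of level $\beta$ and every $\mu\in\Omega$,*

$$\mathbb P\{R_T\ge\Delta_2T/2\}\ge T^{-\beta\gamma-o(1)},\qquad \operatorname{Var}R_T\ge T^{2-\beta\gamma-o(1)} .$$

For a fixed nonzero system, $\gamma\to1$ as the grid is refined. On a fine grid, asymptotic optimality therefore forces a variance that is close to linear in $T$.

### B. A Cramér–Rao Bound for the Regret

The second source of variance is present for every margin. A strategy of level $\beta$ must spend power about $\beta\sigma_k^2\delta_k^{-2}\log T$ on frequency $k$ without knowing $\delta_k$. The power spent is thus an estimator of the gap, built from only $O(\log T)$ units of Fisher information.

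**Theorem 2** *For every $\pi\in\Pi$ of level $\beta$ and every open set $\mathcal U\subset\Omega$,*

$$\liminf_{T\to\infty}\int_{\mathcal U}\frac{\operatorname{Var}_\mu R_T}{\log T}\,d\mu\ \ge\ \beta\int_{\mathcal U}v(\mu)\,d\mu .\tag{3}$$

*Moreover, $\limsup_{T}\operatorname{Var}_\mu R_T/\log T\ge\beta v(\mu)$ for all $\mu$ in a dense $G_\delta$ subset of $\Omega$.*

The theorem assumes only the pointwise convergence in the definition of the level. It requires no uniformity in $\mu$ and no control of second-order terms.

**Remark 1** The order $\log T$ is unavoidable even without a fixed level. If $\mathbb ER_T=O(\log T)$ for each $\mu\in\Omega$, then $\operatorname{Var}R_T$ cannot be $o(\log T)$ uniformly on compact subsets of $\Omega$. This is proved together with Theorem 2.

## IV. THE VARIANCE OF TS AND WTS

### A. Posterior-Matching Strategies

Fix $n_0>0$ and $\beta\ge1$, and let

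$$m_k(t):=\frac{\sum_{\ell\le t}p_k^\ell X_k^\ell}{n_0+N_k(t)},\qquad n_k(t):=\frac{n_0+N_k(t)}{\sigma_k^2}.$$

Given $\mathcal F_{t-1}$, consider independent samples

$$\theta_k^t\sim\mathcal{CN}\big(m_k(t-1),\,\beta/n_k(t-1)\big),\tag{4}$$

and let $\rho_k^t$ be the conditional probability that $|\theta_k^t|$ is the largest modulus. For $\beta=1$, (4) is the posterior under a centred Gaussian prior. We call a strategy *posterior-matching with parameter $\beta$* if

$$\mathbb E\{p^t\mid\mathcal F_{t-1}\}=\rho^t\qquad\text{for all }t.$$

This class contains TS, which excites one frequency drawn from $\rho^t$, and exact WTS, which uses $p^t=\rho^t$. It also contains Algorithm 2 of [1] for any number of Monte Carlo samples. That algorithm has $\beta=1$ if its $\sigma^2$ is the noise variance per real component, as in [1, Remark 1], and $\beta=2$ if it is the total variance, as in [1, eq. (2)].

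### B. Matching Upper Bounds

**Theorem 3** *Every posterior-matching strategy with parameter $\beta\ge1$ has level $\beta$. For $\mu\in\Omega$, it satisfies*

$$\operatorname{Var}R_T=\begin{cases}T^{2-\beta\gamma+o(1)},&\beta\gamma\le2,\\[2pt] (\beta v(\mu)+o(1))\log T,&\beta\gamma>2.\end{cases}\tag{5}$$

*In the second case the convergence is locally uniform in $\mu$.*

Theorems 1 and 2 are therefore sharp in their respective ranges, and TS already attains them. The reduction of variability seen in [1] affects neither the exponent nor the constant in (5). Also, $\beta=2$ is the smallest level at which the variance can be logarithmic for every system in $\Omega$.

## V. TWO EXAMPLES

### A. Vanishing Variance for Almost Every System

In classical estimation, superefficiency is confined to a null set of parameters. One might therefore expect Theorem 2 to hold at almost every system. This is false, because a strategy can suppress its fluctuations by accepting a bias of lower order than $\log T$.

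**Theorem 4** *There is an asymptotically optimal strategy in $\Pi_{\rm SF}$, using the horizon $T$, such that $\operatorname{Var}R_T\to0$ for almost every $\mu\in\Omega$ with $\gamma>2$.*

The strategy runs TS and then rounds up the power spent on each apparently suboptimal frequency. By Theorem 2, rounding only concentrates the variance on a small set of systems.

### B. Unknown Noise Levels

Suppose now that $\sigma=(\sigma_1,\dots,\sigma_K)\in(0,\infty)^K$ is unknown. The optimal rate within $\Pi_{\rm SF}$ is then [2]

$$\frac{\mathbb EN_k(T)}{\log T}\to\frac1{\log(1+\delta_k^2/\sigma_k^2)},\qquad k\ge2.\tag{6}$$

Müller and Rojas [3] showed that spreading recovers the rate in (2), because an arbitrarily weak tone yields a full sample of the noise. This improves the mean regret by a constant factor. The effect on the variance is much larger.

**Theorem 5** *Let the noise levels be unknown.*

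*(a) If $\pi\in\Pi_{\rm SF}$ satisfies (6) for all $\mu\in\Omega$ and all $\sigma$, then $\operatorname{Var}R_T\ge T^{1-o(1)}$ for all $\mu\in\Omega$ and all $\sigma$.*

*(b) There is a strategy in $\Pi$, using the horizon $T$, that has level 1 and satisfies (5) with $\beta=1$, for all $\mu\in\Omega$ and all $\sigma$.*

Part (a) relies on the convention of [1], [2], [3] that unexcited frequencies are not observed.

## VI. CONCLUSIONS

For known noise levels and distinct nonzero gains, the smallest variance compatible with optimal mean regret changes form at a peak margin of 3 dB. Below this margin it is $T^{2-\gamma+o(1)}$. Above it, the smallest locally averaged variance is $(v+o(1))\log T$. TS and WTS attain both, whereas with unknown noise levels no optimal single-frequency strategy attains either.

These results are asymptotic, so they do not contradict the finite-horizon simulations in [1]. At the boundary $\beta\gamma=2$ the variance is determined only up to a factor $T^{o(1)}$, and tied or zero gains have not been treated.

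## APPENDIX

### A. Preliminaries

Let $e_k:=\mu_k/r_k$ and $W_k(t):=\sum_{\ell\le t}p_k^\ell(X_k^\ell-\mu_k)$, where terms with $p_k^\ell=0$ are zero. By (1), for every $a\in\mathbb C$,

$$\mathcal E_k^a(t):=\exp\Big(\big[2\operatorname{Re}(\bar aW_k(t))-|a|^2N_k(t)\big]/\sigma_k^2\Big)$$

is a martingale. The likelihood ratio of $\mu'$ with respect to $\mu$ is $\prod_k\mathcal E_k^{\mu_k'-\mu_k}(T)$. The martingales $\operatorname{Re}(\bar e_kW_k)$ are mutually orthogonal, and for every stopping time $\tau\le T$,

$$\mathbb E\big[\operatorname{Re}(\bar e_kW_k(\tau))\big]^2=\tfrac12\sigma_k^2\,\mathbb EN_k(\tau).\tag{7}$$

For $|u|=1$ and $x,w>0$, Ville's maximal inequality with $a=ux/w$ gives

$$\mathbb P\big\{\exists t\ge\tau:\ \operatorname{Re}\big(\bar u[W_k(t)-W_k(\tau)]\big)\ge x,\ N_k(t)-N_k(\tau)\le w\big\}\le e^{-x^2/(\sigma_k^2w)}.\tag{8}$$

We also use two standard inequalities [14]. Let $\xi_t\ge0$ be adapted, let $A:=\sum_t\mathbb E\{\xi_t\mid\mathcal F_{t-1}\}$, and let $s\ge1$. Then

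$$\|A\|_s\le C_s\Big\|\sum_t\xi_t\Big\|_s,\qquad\text{and, if all }\xi_t\le1,\quad\Big\|\sum_t\xi_t\Big\|_s\le C_s(1+\|A\|_s).\tag{9}$$

The following lemma is an instance of the method of mixtures [15].

**Lemma 1** *There are random variables $\Xi_k\ge0$ with $\mathbb P\{\Xi_k\ge x\}\le Ce^{-x}$ such that, at all times,*

$$n_k|m_k-\mu_k|^2\le\Xi_k+\log(1+N_k/n_0).\tag{10}$$

*In particular, for each $\eta>0$ there is $C_\eta$ such that $N_k\ge C_\eta(1+\Xi_k)$ implies $|m_k-\mu_k|\le\eta$.*

*Proof:* We have $m_k-\mu_k=(W_k-n_0\mu_k)/(n_0+N_k)$. Averaging $\mathcal E_k^a$ over $a\sim\mathcal{CN}(-\mu_k,\sigma_k^2/n_0)$ gives the mean-one martingale

$$\frac{n_0}{n_0+N_k}\exp\big(n_k|m_k-\mu_k|^2-n_0r_k^2/\sigma_k^2\big).$$

Let $\Xi_k$ be the smallest number for which (10) holds at all times, and apply Ville's inequality. ∎

### B. Proof of Theorem 1

Obtain $\mu'$ from $\mu$ by replacing $\mu_1$ with $\varepsilon\mu_1$, where $0<\varepsilon r_1<r_K$. Then $\mu'\in\Omega$, and its peak is at frequency 2. Let $\mathbb P'$ be the law under $\mu'$, and let $B:=\{N_2(T)\ge T/2\}$. Markov's inequality gives $\mathbb P'\{B\}=1-O(L/T)$. By data processing [1, Lemma 2], the KL divergence satisfies

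$$\mathbb P'\{B\}\log\frac1{\mathbb P\{B\}}-\log2\le\mathbb D\{\mathbb P'\|\mathbb P\}.\tag{11}$$

Since $\pi$ has level $\beta$,

$$\mathbb D\{\mathbb P'\|\mathbb P\}=\frac{(1-\varepsilon)^2r_1^2}{\sigma_1^2}\,\mathbb E'N_1(T)=\Big(\frac{\beta(1-\varepsilon)^2r_1^2}{(r_2-\varepsilon r_1)^2}+o(1)\Big)L .$$

Letting $T\to\infty$ and then $\varepsilon\to0$ yields $\mathbb P\{B\}\ge T^{-\beta\gamma-o(1)}$. On $B$ we have $R_T\ge\Delta_2T/2$, while $\mathbb ER_T=O(L)$. Both claims follow. ∎

### C. Proof of Theorem 2 and Remark 1

It suffices to work in one component of $\Omega$, where the labels are fixed. Let

$$f_k(\mu):=\mathbb E_\mu N_k(T)/L,\qquad F_T:=\sum_{k\ge2}\Delta_kf_k .$$

These functions are smooth and may be differentiated under the expectation, because $N_k\le T$ and $W_k(T)$ has all exponential moments. Pointwise, $f_k\to g_k:=\beta\sigma_k^2/\delta_k^2$ and $F_T\to F:=\sum_{k\ge2}\Delta_kg_k$.

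For $l\ge2$, let $\partial_l$ be the derivative in $r_l$ at fixed phase. The corresponding score is $S_l:=2\operatorname{Re}(\bar e_lW_l(T))/\sigma_l^2$. The scores are centred and uncorrelated. By (7) and $\partial_l\Delta_l=-2r_l$,

$$\mathbb ES_l^2=\frac{2Lf_l}{\sigma_l^2},\qquad \operatorname{Cov}(R_T,S_l)=L\sum_{k\ge2}\Delta_k\partial_lf_k=L(\partial_lF_T+2r_lf_l).\tag{12}$$

Put $a_l:=\sigma_l^2\Delta_l/\delta_l$. Expanding $\operatorname{Var}(R_T-\sum_la_lS_l)\ge0$ gives

$$\frac{\operatorname{Var}R_T}{L}\ge\sum_{l\ge2}\Big[2a_l(\partial_lF_T+2r_lf_l)-\frac{2a_l^2f_l}{\sigma_l^2}\Big].\tag{13}$$

Since $F_T$ need not be locally bounded uniformly in $T$, we truncate before taking limits. Let $\varphi:\mathcal U\to[0,1]$ be smooth with compact support. Choose a continuous, compactly supported $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,1+\max_{\operatorname{supp}\varphi}F]$, and let $\Phi(x):=\int_0^x\chi$.

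The left side of (13) is nonnegative, so (13) remains true when its right side is multiplied by $\chi(F_T)$. On $\operatorname{supp}\varphi$ we then have two facts:

- The functions $\chi(F_T)f_l$ are uniformly bounded, since $f_l\le F_T/\Delta_l$, and they converge pointwise to $g_l$.
- We have $\chi(F_T)\partial_lF_T=\partial_l\Phi(F_T)$, where the functions $\Phi(F_T)$ are uniformly bounded and converge pointwise to $F$.

Multiply by $\varphi$ and integrate. Move $\partial_l$ onto the smooth factors by integration by parts, apply dominated convergence, and move it back. This gives

$$\liminf_{T\to\infty}\int\varphi\,\frac{\operatorname{Var}R_T}{L}\,d\mu\ge\int\varphi\sum_{l\ge2}\Big[2a_l(\partial_lF+2r_lg_l)-\frac{2a_l^2g_l}{\sigma_l^2}\Big]d\mu .$$

As $\partial_lF+2r_lg_l=2\Delta_lg_l/\delta_l$, each bracket equals $2\sigma_l^2\Delta_l^2g_l/\delta_l^2=2\beta\kappa_l^2$. Letting $\varphi$ increase to the indicator of $\mathcal U$ proves (3).

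For each integer $i\ge2$, the set of $\mu$ such that $\operatorname{Var}_\mu R_T/L>\beta v(\mu)-1/i$ for some $T\ge i$ is open by continuity, and dense by (3). Baire's theorem gives the second claim.

For Remark 1, apply the Cauchy–Schwarz inequality to (12), and use $0\le f_2\le F_T/\Delta_2$. This gives

$$\partial_2\sqrt{1+F_T}\le\sqrt{\operatorname{Var}R_T/(2\sigma_2^2\Delta_2L)} .$$

Starting from any $\mu\in\Omega$, increase $r_2$ to reach $\mu'\in\Omega$ with $\kappa_2(\mu')>1+\limsup_TF_T(\mu)$. This is possible because $\kappa_2\to\infty$ as $r_2\uparrow r_1$. By (2), $\liminf_TF_T(\mu')\ge\kappa_2(\mu')$. Hence the integral of $\sqrt{\operatorname{Var}R_T/L}$ along this segment stays bounded away from zero. ∎

### D. Proof of Theorem 3

Fix $s\in(1,\beta\gamma)$, and then $b\in(r_2,r_1)$ such that

$$\alpha:=b^2/(\beta r_1^2)<1/s .$$

All estimates below hold for large $T$, uniformly on a compact neighbourhood of $\mu$ in which these inequalities remain valid. For use in Theorem 5, we also allow each variance in (4) to be multiplied by a deterministic factor in $[1,1+3/L]$. The estimates are uniform in these factors.

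Write $\mathbb P_t$ for probability given $\mathcal F_{t-1}$. In statements about $\mathbb P_t$, we write $\theta_k$ for $\theta_k^t$ and evaluate $m_k,n_k,N_k$ at time $t-1$. For $x\ge0$ and $y:=\sqrt{n_k/\beta}\,(x-|m_k|)_+$,

$$\frac{e^{-y^2}}{4(1+y)}\le\mathbb P_t\{|\theta_k|>x\}\le e^{-(1-3/L)y^2},\qquad \mathbb P_t\{|\theta_k-m_k|>x\}\le e^{-cn_kx^2}.\tag{14}$$

The upper bounds hold because $|\theta_k-m_k|^2$ is exponentially distributed. For the lower bound, project $\theta_k$ on the direction of $m_k$, and use that the standard normal tail at $z\ge0$ is at least $e^{-z^2/2}/(\sqrt{2\pi}(1+z))$.

Let $q_t:=\mathbb P_t\{|\theta_1|>b\}$. By independence, $\rho_1^t\ge q_t\,\mathbb P_t\{\max_{l\ge2}|\theta_l|\le b\}$. As in [10], it follows that, for $k\ge2$,

$$\rho_k^t\le(q_t^{-1}-1)\rho_1^t+\mathbb P_t\{|\theta_k|>b,\ |\theta_k|\ge|\theta_1|\}.\tag{15}$$

Set $t_0:=\lceil e^{\sqrt L}\rceil$. Call experiment $t$ *quiet for $k$* if the last term of (15) is at most $2/T+\mathbf 1_{t\le t_0}/t_0$. This event is in $\mathcal F_{t-1}$. Let $Q_k$ be one plus the total power given to $k$ in experiments that are quiet for $k$. Since $p_k^t\le1$, for any $x\ge0$, possibly random,

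$$\text{if every }t\text{ with }N_k(t-1)\ge x\text{ is quiet for }k,\text{ then }N_k(T)\le x+Q_k.\tag{16}$$

**Lemma 2** *For $k\ge2$, $\|Q_k\|_s\le C$ and $\|N_k(T)\|_s\le CL$.*

*Proof:* We first bound $H:=\sum_t(q_t^{-1}-1)p_1^t$. Let $\eta:=(r_1-b)/2$.

If $N_1\ge C_\eta(1+\Xi_1)$, then $|m_1|\ge b+\eta$. By (14), $q_t\ge1/4$ and $1-q_t\le e^{-cN_1}$. These experiments contribute at most $4\sum_tp_1^te^{-cN_1(t-1)}\le C$ to $H$.

The other experiments give total power at most $C(1+\Xi_1)$ to frequency 1. Because a modulus is nonnegative and $b<r_1$,

$$b-|m_1|\le\frac b{r_1}(r_1-|m_1|)\le\frac b{r_1}|m_1-\mu_1| .$$

This is the step that produces the exponent $\gamma$. Together with (10), it shows that (14) applies to $k=1$ and $x=b$ with $y^2\le\alpha[\Xi_1+\log(C(1+\Xi_1))]$. Thus $q_t^{-1}\le C(1+\Xi_1)^2e^{\alpha\Xi_1}$, and

$$H\le C(1+\Xi_1)^3e^{\alpha\Xi_1}.$$

Since $\alpha s<1$, Lemma 1 gives $\|H\|_s\le C$. The first inequality in (9) then bounds $\|\sum_t(q_t^{-1}-1)\rho_1^t\|_s$. By (15), the sum of $\rho_k^t$ over quiet experiments is at most $3+\sum_t(q_t^{-1}-1)\rho_1^t$. The second inequality in (9) gives $\|Q_k\|_s\le C$.

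Finally, if $N_k\ge C(L+\Xi_k)$ with $C$ large, then $|m_k-\mu_k|\le(b-r_k)/2$ and $\mathbb P_t\{|\theta_k|>b\}\le1/T$. Hence $N_k(T)\le C(L+\Xi_k)+Q_k$ by (16). ∎

We next identify the leading random term of $N_k(T)$. For $k\ge2$, let $\nu_k:=\beta\sigma_k^2L/\delta_k^2$. Let $\tau_k$ be the first $t$ with $N_k(t)\ge\nu_k-L^{2/3}$, or $T$ if there is none. Define

$$Z_k:=\operatorname{Re}(\bar e_kW_k(\tau_k)),\qquad\tilde\nu_k:=\nu_k+2Z_k/\delta_k .$$

Since $N_k(\tau_k)\le\nu_k$, (8) gives $\mathbb P\{|Z_k|\ge x\}\le2e^{-cx^2/L}$.

**Lemma 3** *There is an event $\mathcal G$ with $\mathbb P\{\mathcal G^c\}\le Ce^{-c\log^2L}$ on which, for all $k\ge2$, $|Z_k|\le\sqrt L\log L$ and*

$$\tilde\nu_k-L^{2/5}\le N_k(T)\le\tilde\nu_k+L^{2/5}+Q_k .$$

*Proof:* Let $\mathcal G$ be the event that the following hold for all $l$ and all $k\ge2$:

1. $\Xi_l\le\log^2L$ and $|Z_k|\le\sqrt L\log L$;
2. $|W_k(t)-W_k(\tau_k)|\le L^{1/3}\log L$ whenever $|N_k(t)-\nu_k|\le L^{2/3}$;
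3. $N_1(t_0)\ge L^4$;
4. $\sum_t\rho_k^t\le e^{\log^2L}$.

Conditions 1 and 2 have the required probability by Lemma 1 and (8). Conditions 3 and 4 have it by Markov's inequality, since $\mathbb E\sum_t\rho_k^t=\mathbb EN_k(T)\le CL$ for $k\ge2$. We now work on $\mathcal G$ and fix $k\ge2$.

*Step 1: the posterior exponent.* Let $J:=n_k(r_1-|m_k|)_+^2/\beta$. We claim that, at all times,

$$\begin{aligned}N_k\ge\tilde\nu_k+L^{2/5}&\ \Longrightarrow\ J\ge L+cL^{2/5},\\ N_k\le\tilde\nu_k-L^{2/5}&\ \Longrightarrow\ J\le L-cL^{2/5}.\end{aligned}\tag{17}$$

By condition 1, both thresholds lie inside the window $|N_k-\nu_k|\le L^{2/3}$. In this window, (10) gives $|m_k-\mu_k|^2=O(L^{-1}\log^2L)$. Using $r_k>0$ and condition 2,

$$|m_k|=r_k+\operatorname{Re}\big(\bar e_k(m_k-\mu_k)\big)+O(|m_k-\mu_k|^2)=r_k+\frac{Z_k+O(L^{1/3}\log L)}{n_0+N_k}.$$

Therefore

$$J=L+\frac{\delta_k^2}{\beta\sigma_k^2}(N_k-\tilde\nu_k)+O(L^{1/3}\log L),$$

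which proves (17) inside the window. Outside it, we use the following consequence of (10):

$$\big|\sqrt J-\delta_k\sqrt{n_k/\beta}\big|\le\sqrt{\log^2L+\log(1+N_k/n_0)} .$$

Below the window this gives $\sqrt J\le\sqrt L-cL^{1/6}$. Above the window the resulting lower bound is increasing in $N_k$, and gives $\sqrt J\ge\sqrt L+cL^{1/6}$. This proves (17).

*Step 2: the peak.* For $t>t_0$, conditions 1 and 3 and (10) give $|m_1-\mu_1|\le1/(2L)$. By (14),

$$\mathbb P_t\{|\theta_1-\mu_1|>1/L\}\le e^{-cL^2}\le1/T.\tag{18}$$

*Step 3: the upper bound.* Suppose that $N_k(t-1)\ge\tilde\nu_k+L^{2/5}$. Then $n_k\ge cL$ and $|m_k-\mu_k|=o(1)$. If $t\le t_0$, we have $\mathbb P_t\{|\theta_k|>b\}\le e^{-cL}\le1/t_0$. If $t>t_0$, then (14) and (17) give

$$\mathbb P_t\{|\theta_k|>r_1-1/L\}\le e^{-(1-C/L)J}\le1/T,$$

so the last term of (15) is at most $2/T$ by (18). In both cases $t$ is quiet for $k$, and (16) gives the upper bound.

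*Step 4: the lower bound.* First, for every $l\ge2$ and every $t$,

$$\mathbb P_t\{|\theta_l|\le r_1\}\ge\mathbb P_t\{|\theta_l-\mu_l|\le\delta_l\}\ge e^{-C\log^2L}.\tag{19}$$

Indeed, if $N_l\ge C\log^2L$, the probability is at least $1/2$ by Lemma 1 and (14). Otherwise, (10) gives $n_l(\delta_l+|m_l-\mu_l|)^2\le C\log^2L$. The density of $\theta_l$ is then at least $ce^{-C\log^2L}$ on the whole disc in (19).

Now suppose that $N_k(T)<\tilde\nu_k-L^{2/5}$. By (17), $J\le L-cL^{2/5}$ at all times. Since $n_k\le CL$, (14) applies to $x=r_1+1/L$ with $y^2\le J+C$. Hence

$$\mathbb P_t\{|\theta_k|>r_1+1/L\}\ge T^{-1}e^{cL^{2/5}} .$$

By independence, (18) and (19), we get $\rho_k^t\ge T^{-1}e^{cL^{2/5}}$ for all $t>t_0$, with a smaller $c$. Summing over $t$ contradicts condition 4. ∎

We can now prove the theorem. By Lemma 2 and the tail bound for $Z_k$, $\|N_k(T)-\tilde\nu_k\|_s\le CL$. Hölder's inequality makes the contribution of $\mathcal G^c$ to any lower moment tend to zero. Lemmas 2 and 3 therefore give

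$$\|N_k(T)-\nu_k-2Z_k/\delta_k\|_{s'}=O(L^{2/5}),\qquad1\le s'<s.\tag{20}$$

Since $\mathbb EZ_k=0$, the case $s'=1$ shows that the strategy has level $\beta$, and that $\mathbb ER_T=\beta\kappa(\mu)L+O(L^{2/5})$.

If $\beta\gamma\le2$, then $R_T\le CT$ gives $\mathbb ER_T^2\le(CT)^{2-s}\,\mathbb ER_T^s\le CT^{2-s}L^s$. Letting $s\uparrow\beta\gamma$ and using Theorem 1 proves the first case of (5).

If $\beta\gamma>2$, choose $s>2$ and $s'=2$. The $Z_k$ are uncorrelated, being terminal values of stopped orthogonal martingales. On $\mathcal G$, Lemma 3 gives $N_k(\tau_k)\ge\nu_k-L^{2/3}$, so (7) yields $\mathbb EZ_k^2=(1+o(1))\sigma_k^2\nu_k/2$. By (20),

$$\operatorname{Var}R_T=(1+o(1))\sum_{k\ge2}\frac{4\Delta_k^2}{\delta_k^2}\cdot\frac{\sigma_k^2\nu_k}{2}=(\beta v(\mu)+o(1))L.\qquad∎$$

### E. Proof of Theorem 4

For large $T$, let $i:=\lfloor\log_2\log L\rfloor$, $h:=2^{-i}L$ and $T':=T-\lceil KL\rceil$. Run TS with $\beta=1$ for $T'$ experiments, and call the most used frequency the leader. Then excite every other frequency $k$ until its total power equals

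$$\big\lceil h\,(\lfloor N_k(T')/h\rfloor+1)\big\rceil,$$

and give the remaining experiments to the leader. This is feasible because $(K-1)(h+1)\le KL$. The leader is wrong with probability $O(L/T)$, and $h=o(L)$. The strategy thus has level 1.

Let $g_k:=\sigma_k^2/\delta_k^2$. In a bounded interval, the numbers within $4^{-i}$ of $2^{-i}\mathbb Z$ have measure $O(2^{-i})$. By the Borel–Cantelli lemma and Fubini's theorem, almost every $\mu$ satisfies $\operatorname{dist}(g_k,2^{-i}\mathbb Z)\ge4^{-i}$ for all $k\ge2$ and all large $i$. For such $\mu$ and large $T$,

$$\operatorname{dist}(g_kL,\,h\mathbb Z)\ge L/\log^2L .$$

Assume also that $\gamma>2$. Apply Lemmas 2 and 3 with horizon $T'$ and $s\in(2,\gamma)$, noting that $\log T'=L-o(1)$. Let $Q:=\sum_{k\ge2}Q_k$ and $x:=L/(2\log^2L)$.

On $\mathcal G\cap\{Q\le x\}$ the leader is correct and $|N_k(T')-g_kL|<L/\log^2L$. Hence $\lfloor N_k(T')/h\rfloor=\lfloor g_kL/h\rfloor$, and $R_T$ equals a deterministic number $R_T^\circ=O(L)$.

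On $\mathcal G\cap\{Q>x\}$ we have $|R_T-R_T^\circ|\le C(L+Q)\le CQ\log^2L$. The contribution of $\mathcal G^c$ to the second moment tends to zero by Hölder's inequality and Lemma 2. Therefore

$$\operatorname{Var}R_T\le\mathbb E(R_T-R_T^\circ)^2\le C(\log L)^4x^{2-s}\,\mathbb EQ^s+o(1)\to0.\qquad∎$$

### F. Proof of Theorem 5

(a) Repeat the proof of Theorem 1 with $\varepsilon$ fixed, and also replace $\sigma_1$ by $\sigma_1'$ in the alternative. A single-frequency strategy observes frequency 1 exactly $N_1(T)$ times. By (6),

$$\frac{\mathbb D\{\mathbb P'\|\mathbb P\}}{L}\to\frac{\log(\sigma_1^2/\sigma_1'^2)+\big(\sigma_1'^2+(1-\varepsilon)^2r_1^2\big)/\sigma_1^2-1}{\log\big(1+(r_2-\varepsilon r_1)^2/\sigma_1'^2\big)} .$$

The right side tends to 1 as $\sigma_1'\to0$. Thus (11) gives $\mathbb P\{B\}\ge T^{-1-o(1)}$, and so $\operatorname{Var}R_T\ge T^{1-o(1)}$.

(b) For large $T$, the strategy has three stages.

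1. Perform $\lceil L^{1/4}\rceil$ experiments with a flat profile. Choose as leader the frequency whose sample mean has the largest modulus.
2. Perform $D:=\lceil L^4\rceil$ experiments with the profile $p$ that gives power $1/D$ to each other frequency and the rest to the leader. From these experiments, with sample means $\bar X_k$, compute $\hat\sigma_k^2:=p_k\sum_t|X_k^t-\bar X_k|^2/(D-1)$.
3. Run WTS afresh with $\beta=1$, using $\hat\sigma_k^2/(1-1/L)$ in place of $\sigma_k^2$.

The leader is wrong with probability at most $Ce^{-cL^{1/4}}$. The power given to suboptimal frequencies in the first two stages therefore has $\|\cdot\|_2$-norm $O(L^{1/4})$.

Given the first stage, $\hat\sigma_k^2/\sigma_k^2$ is an average of $D-1$ independent unit exponential variables. All these ratios lie within $1/L$ of 1, except on an event of probability at most $Ce^{-cL^2}$. Since $R_T\le CT$, that event contributes $o(1)$ to the first two moments.

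Outside that event, the third stage uses the variances (4) multiplied by factors in $[1,1+3/L]$, which are deterministic given the first two stages. The logarithm of its horizon is $L-o(1)$. The estimates of Appendix D hence apply conditionally, and uniformly in these factors. They give $\mathbb EN_k(T)=\sigma_k^2L/\delta_k^2+O(L^{2/5})$, so the strategy has level 1.

If $\gamma\le2$, they also give $\mathbb ER_T^2\le T^{2-\gamma+o(1)}$, and Theorem 1 supplies the matching lower bound on the variance. If $\gamma>2$, they give $\mathbb E(R_T-\kappa(\mu)L)^2=(v(\mu)+o(1))L$, while $\mathbb ER_T=\kappa(\mu)L+O(L^{2/5})$. This proves (5) with $\beta=1$. ∎
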